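# Solving Hybrid Factored MDPs on a Fixed Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid approximate linear programming (HALP) is made finite by keeping only the constraints on a grid. Its analysis charges an additive error for this step, and refines the grid as the system, the horizon or the desired accuracy grows. We show that for beta transitions and polynomial basis functions this refinement of the state grid is unnecessary. Suppose that the beta parameters satisfy $\alpha+\beta\le s$, and that each basis function has degree at most $d$ in each of at most $r$ continuous variables. With discrete actions and uniform relevance weights, $O(\sqrt{ds}+rd)$ Chebyshev points per variable give the error bound of the complete HALP, up to a factor of four and with no additive term. We also determine the resolution at which such guarantees begin. It is $\Theta(d(d+s))$ points for equally spaced grids and $\Theta(\sqrt{d(d+s)})$ points for the best grids, and on coarser grids the program can be unbounded. For quadratic bases we find the threshold exactly, and show that it binds every method that reads the rewards only on the grid.

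## 1 Introduction

Hybrid factored Markov decision processes (MDPs) describe control problems with many continuous and discrete variables. Guestrin, Hauskrecht and Kveton [7, 10] solve them by approximate linear programming [16, 2], using the beta transitions and polynomial basis functions of Hauskrecht and Kveton [9]. Their program, the HALP, has infinitely many constraints. Their algorithm, the $\varepsilon$-HALP, keeps those on an equally spaced grid.

If the solution violates the remaining constraints by at most $\delta$, their error bound grows by $2\delta/(1-\gamma)$. To secure a given $\delta$, they take a number of grid points proportional to $1/\delta$, to the number of factors, and to a Lipschitz constant that rests on an assumed bound on the solution itself. The running time is a power of this number, with an exponent set by the treewidth.

In this paper, we ask whether the grid has to be refined at all. *Is there a finite resolution at which the relaxed program already inherits the guarantee of the complete one, and what is that resolution?*

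Other analyses of relaxed programs do not settle this. The sampling bound of de Farias and Van Roy [3] needs a distribution derived from an optimal policy and a bounding set for the weights. Mohajerin Esfahani *et al.* [15] treat continuous spaces, with a number of constraints that grows with the accuracy. Falconi *et al.* [4] and Martinelli *et al.* [13] obtain bounded programs by adapting the objective to the data; the latter treat polynomial features and leave performance bounds open.

The closest results are those of Lakshminarayanan *et al.* [11] and Shariff and Szepesvári [17]. They lose only a constant factor when the feature vector of every state lies in the conic hull of those of the retained states. As observed in [11], the features $(1,x,x^2)$ already force every state to be retained. Thus no finite grid meets their condition.

We require the hull condition only of next-state distributions, which are spread out by the beta noise. The problem then becomes one of finding a single grid that carries a nonnegative quadrature rule for every beta law with $\alpha+\beta\le s$. Matching conditional moments is a known way to discretize a Markov process; see Farmer and Toda [5]. For a fixed weight, the quadrature problem is also well studied. Wilson [19] shows that the uniform weight needs on the order of $d^2$ equally spaced nodes, and Mhaskar [14] treats scattered nodes, with constants that depend on the Jacobi parameters in an unspecified way. Here that dependence is the quantity of interest, and we determine it up to absolute constants.

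We first show that a grid with this property turns the relaxed HALP into the approximate linear program of a finite factored MDP, and we bound its error on the grid. We then characterize these grids, and extend the bound to the whole state space with constants free of the dimension. Finally, we prove lower bounds that cover arbitrary sets of states and, for quadratic bases, arbitrary methods.

## 2 Hybrid factored MDPs

We use the model of [7].

**States and actions:** A state is $\mathbf x=(\mathbf x_D,\mathbf x_C)$, where $\mathbf x_D$ ranges over a finite set and $\mathbf x_C\in[0,1]^n$. Actions $\mathbf a$ may have discrete and continuous components.

**Transitions:** Given $(\mathbf x,\mathbf a)$, the next-state variables are independent, and each depends on its parents in a dynamic Bayesian network (DBN). Each continuous variable follows a mixture of laws $\mathrm{Beta}(\alpha,\beta)$ whose *concentration* $\alpha+\beta$ is at most $s$. Such an $s$ exists whenever the parameters are bounded functions of the parents. We write $PV(\mathbf x,\mathbf a)$ for the expectation of $V$ at the next state, and $\mu f$ for $\int f\,d\mu$.

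**Value function:** The reward $R$ is bounded, $\gamma<1$, and $V^*$ is the bounded measurable solution of $V^*=\sup_{\mathbf a}[R+\gamma PV^*]$. We assume no continuity.

**Basis functions:** Fix $d\ge2$. Let $\mathcal P_d$ be the space of functions that, for each $\mathbf x_D$, are polynomials of degree at most $d$ in each continuous variable. The basis functions lie in $\mathcal P_d$, and each depends on at most $r\ge1$ continuous variables. Their span is $\mathcal H$. We fix a *Lyapunov function*: a positive $L\in\mathcal H$ with $\gamma PL\le\kappa L$ for all states and actions, where $\kappa<1$. If $\mathcal H$ contains the constants, we may take $L=1$ and $\kappa=\gamma$. Let

$$\mathcal E=\min_{W\in\mathcal H}\|V^*-W\|_{\infty,1/L},\qquad \mathcal E_d=\min_{W\in\mathcal P_d}\|V^*-W\|_{\infty,1/L}\le\mathcal E,$$

where $\|f\|_{\infty,1/L}=\sup|f|/L$. We also write $\|f\|_{1,\psi}=\psi|f|$.

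**Grid HALP:** A *grid* is a set $G=\{0=g_0<\dots<g_N=1\}$. Let $\mathbf X_G$ be the set of states with $\mathbf x_C\in G^n$, and let $\mathbf A_G$ be a finite set of actions. For a state relevance distribution $\psi$, the *grid HALP* is

$$\text{minimize}_{V\in\mathcal H}\ \ \psi V\qquad\text{subject to: }\ V\ge R+\gamma PV\ \text{ on }\mathbf X_G\times\mathbf A_G. \tag{1}$$

The $\varepsilon$-HALP is the case $g_j=j/N$ with $N=1/(2\varepsilon)$. The complete HALP imposes every constraint, and its solution has $\|\cdot\|_{1,\psi}$-error at most [2, 7]

$$\frac{2\,\psi L}{1-\kappa}\,\mathcal E. \tag{2}$$

**Action loss:** Omitting actions has a cost that no state grid can repair. We measure it by

$$\rho=\max_{\mathbf x\in\mathbf X_G}\frac{V^*(\mathbf x)-\max_{\mathbf a\in\mathbf A_G}[R+\gamma PV^*](\mathbf x,\mathbf a)}{L(\mathbf x)}.$$

This number does not involve the computed solution. It is zero when the actions are discrete and all are kept, as in the experiments of [7].

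## 3 Exact grids

### 3.1 Formulation

**Definition 1** *A finite set $S$ of states* matches *a probability measure $\mu$ if some probability measure on $S$ agrees with $\mu$ on $\mathcal P_d$. A grid is* $(d,s)$-exact *if, in one variable, it matches every beta law of concentration at most $s$.*

By Farkas' lemma, $S$ matches $\mu$ if and only if

$$\mu p\ge0\quad\text{for every }p\in\mathcal P_d\text{ that is nonnegative on }S. \tag{3}$$

**Proposition 1** *If $G$ is $(d,s)$-exact, there is a transition model $P_G$ on $\mathbf X_G$, with the same DBN as $P$, such that $P_GU=PU$ on $\mathbf X_G\times\mathbf A_G$ for every $U\in\mathcal P_d$.*

**Proof:** For each continuous variable and each grid assignment to its parents, replace every beta component by a matching measure on $G$. Each $U\in\mathcal P_d$ is a sum of products of one-variable functions whose expectations are unchanged. Independence gives the claim. ∎

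The constraints of (1) are therefore exactly those of the approximate linear program of a finite factored MDP. The model $P_G$ is used only in the analysis and is never computed.

### 3.2 Theoretical analysis

The next argument is the usual contraction argument behind [2, 11, 17], with Proposition 1 supplying the monotonicity.

**Proposition 2** *Let $G$ be $(d,s)$-exact, let $V$ be feasible in (1), and let $W\in\mathcal P_d$ satisfy $|V^*-W|\le bL$. Then, on $\mathbf X_G$,*

$$W-V\le\frac{(1+\kappa)b+\rho}{1-\kappa}\,L,\qquad V^*-V\le\frac{2\kappa b+\rho}{1-\kappa}\,L.$$

**Proof:** Let $t\ge0$ be the least number such that $V-W+tL\ge0$ on $\mathbf X_G$. Proposition 1 gives $P(W-V)\le tPL$ on $\mathbf X_G\times\mathbf A_G$, and so $P(V^*-V)\le(b+t)PL$ there. At a grid state, take the action that attains the inner maximum in the definition of $\rho$. Feasibility gives

$$V^*-V\le\gamma P(V^*-V)+\rho L\le(\kappa(b+t)+\rho)L.$$

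Hence $t\le b+\kappa(b+t)+\rho$, which is the first claim. Substituting this bound on $t$ gives the second. ∎

**Theorem 1** *Let $G$ be $(d,s)$-exact, and let $\psi_G$ be a probability measure on $\mathbf X_G$ that agrees with $\psi$ on $\mathcal P_d$. Then (1) has an optimal solution, and every optimal solution $\widehat V$ satisfies*

$$\|V^*-\widehat V\|_{1,\psi_G}\le\frac{2\,\psi L}{1-\kappa}\,(\mathcal E+2\kappa\,\mathcal E_d+\rho).$$

**Proof:** Let $W\in\mathcal H$ attain $\mathcal E$, and put $V^+=W+\frac{1+\kappa}{1-\kappa}\mathcal EL$. The Bellman equation gives $W-\gamma PW-R\ge-(1+\kappa)\mathcal EL$, while $L-\gamma PL\ge(1-\kappa)L$. Thus

$$V^+\text{ is feasible},\qquad V^+-V^*\le\frac{2\mathcal E}{1-\kappa}L. \tag{4}$$

By Proposition 2, the objective $\psi V=\psi_GV$ is bounded below, so an optimum exists. It satisfies $\psi_G\widehat V\le\psi_GV^+$. Now integrate the identity

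$$|V^*-\widehat V|=(\widehat V-V^*)+2\max(V^*-\widehat V,0) \tag{5}$$

against $\psi_G$. Bound the first term by (4), and the second by Proposition 2 with $b=\mathcal E_d$. ∎

A measure $\psi_G$ exists if, given $\mathbf x_D$, the law $\psi$ is a mixture of products of betas of concentration at most $s$. For $s\ge2$ this includes the uniform law. When $\rho=0$, the bound is at most three times (2). Its norm is supported on the grid; Section 5 removes this restriction.

## 4 Resolution of an exact grid

The appropriate measure of resolution is angular. Write $g_j=\sin^2\phi_j$ with $\phi_j\in[0,\pi/2]$, and define

$$\Delta=\max_j(\phi_{j+1}-\phi_j),\qquad \Lambda=d\,(s+d/2).$$

For a gap of the grid with ends $u=\sin^2\phi<v=\sin^2\phi'$, we have

$$(x-u)(x-v)=\ell(x)^2-\sin^2(\phi'-\phi)\,x(1-x), \tag{6}$$

where $\ell(x)=x\cos\phi\cos\phi'-(1-x)\sin\phi\sin\phi'$. To check this, write $x-u=x\cos^2\phi-(1-x)\sin^2\phi$, do the same for $x-v$, and expand. The slope of $\ell$ is $\cos(\phi'-\phi)$.

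### 4.1 A sufficient resolution

**Proposition 3** *If $\cot^2\Delta\ge\Lambda$, then $G$ is $(d,s)$-exact. For $d=2$, it suffices that $\cot^2\Delta\ge s$.*

**Proof:** Since $\Delta\ge\pi/(2N)$, either hypothesis implies $N\ge d$. The polynomials of degree at most $d$ that are nonnegative on $G$ then form a pointed polyhedral cone. It suffices to verify (3) on its extreme rays.

First, we describe these rays, following Gale's evenness argument [6]. An extreme polynomial has $d$ distinct roots in $G$, so its roots are simple. A maximal block of consecutive nodes that are roots has even length unless it contains $0$ or $1$, because the polynomial is positive at the two flanking nodes. Up to a positive factor, the polynomial is therefore

$$x^{e_0}(1-x)^{e_1}p(x),\qquad p(x)=\prod_{i=1}^j(x-u_i)(x-v_i),$$

where $e_0,e_1\in\{0,1\}$, $e_0+e_1+2j=d$, and the $(u_i,v_i)$ are disjoint gaps. Absorb $x^{e_0}(1-x)^{e_1}$ into the beta density. It remains to show $\mu p\ge0$ for beta laws $\mu$ of concentration $\sigma\le s+d-2j$. We may assume $j\ge1$.

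Next, we compare $p$ with a square. Let $\Delta_i$ be the angular length of the $i$th gap. By (6), after a positive rescaling,

$$p=q^2\prod_i(1-t_i),\qquad q=\prod_i(x-c_i),\qquad t_i=\frac{\tan^2\Delta_i\;x(1-x)}{(x-c_i)^2},$$

for some real $c_i$. On $[0,1]$ all $t_i$ are nonnegative. At most one exceeds $1$, because $t_i>1$ only on $(u_i,v_i)$. Hence $\prod_i(1-t_i)\ge1-\sum_it_i$. Since $\sum_i(x-c_i)^{-2}=(q'^2-qq'')/q^2$, we obtain

$$p\ge q^2-\tan^2\Delta\;x(1-x)\,(q'^2-qq'')\quad\text{on }[0,1]. \tag{7}$$

Finally, we integrate. The Jacobi polynomials of $\mu$ diagonalize the form $\mu[x(1-x)q'^2]$, with eigenvalue $i(i+\sigma-1)$ in degree $i$ [18, §4.2]. With $\lambda=j(j+\sigma-1)$, this gives

$$\mu[x(1-x)q'^2]\le\lambda\,\mu[q^2].$$

Apply the same fact to $q'$ and the beta law proportional to $x(1-x)\mu$:

$$\mu[x^2(1-x)^2q''^2]\le(j-1)(j+\sigma)\,\mu[x(1-x)q'^2]\le\lambda^2\mu[q^2].$$

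By (7) and the Cauchy–Schwarz inequality, $\mu p\ge(1-2\lambda\tan^2\Delta)\,\mu[q^2]$. Since $d/2-1\le j\le d/2$, we have $2\lambda\le 2j(s+d-j-1)\le\Lambda$, which proves the first claim.

If $d=2$, then $j=1$, $q''=0$ and $\lambda\le s$. Hence $\mu p\ge(1-s\tan^2\Delta)\,\mu[q^2]$. ∎

### 4.2 A necessary resolution

**Proposition 4** *If $G$ is $(d,s)$-exact, then $\cot^2\Delta\ge s$ and $\Delta\le4\pi/\sqrt\Lambda$.*

**Proof:** Let $(u,v)$ be a gap of angular length $\Delta$, and put $\mu_z=\mathrm{Beta}(sz,s(1-z))$. This law has mean $z$ and variance $z(1-z)/(s+1)$. By (6),

$$\mu_z[(x-u)(x-v)]=\ell(z)^2+\Big(\frac1{s+1}-\sin^2\Delta\Big)z(1-z). \tag{8}$$

The affine function $\ell$ vanishes somewhere in $[0,1]$, so $\ell(z)^2/(z(1-z))$ has infimum zero on $(0,1)$. Condition (3) thus forces $\sin^2\Delta\le1/(s+1)$, which is the first claim.

For $d\le10$ the second claim follows, since $\Delta^2\le\pi^2/(4(s+1))$ and $\Lambda\le50(s+1)$.

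Now let $d\ge11$ and $\tau=\pi/\sqrt\Lambda$, and suppose that $\Delta>4\tau$. Let $\bar\phi$ be the angular midpoint of the gap. Put $z=\sin^2\bar\phi$, $\alpha=sz$, $\beta=s(1-z)$ and $m=\lfloor d/2\rfloor$. Let $\Pi$ be the orthogonal polynomial of degree $m+1$ for $\mu_z$. With $x=\sin^2\phi$, the function $y(\phi)=(\sin\phi)^{\alpha-1/2}(\cos\phi)^{\beta-1/2}\,\Pi(x)$ solves $y''+Qy=0$, where [18, (4.24.2)]

$$Q=(2m+s+1)^2-\frac{(\alpha-1)^2-\frac14}{x}-\frac{(\beta-1)^2-\frac14}{1-x}.$$

Using $2m+1\ge d$ and $(\alpha-1)^2-\frac14\le\alpha^2+\frac34$, and likewise for $\beta$, we get

$$Q\ge2\Lambda-s^2\frac{(x-z)^2}{x(1-x)}-\frac3{\sin^22\phi}.$$

On the window $|\phi-\bar\phi|\le\tau$ we have $2\phi\in[2\tau,\pi-2\tau]$. So $\sin2\phi\ge4\tau/\pi$, and concavity of the sine gives $\sin(\phi+\bar\phi)\le\frac32\sin2\phi$. Consequently,

$$\frac{|x-z|}{\sqrt{x(1-x)}}=\frac{2|\sin(\phi-\bar\phi)|\sin(\phi+\bar\phi)}{\sin2\phi}\le3\tau.$$

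Since $s\le\Lambda/d$, it follows that $Q\ge(2-9\pi^2/d^2-3/16)\Lambda>\Lambda$ on the window. By Sturm comparison, $\Pi$ has a zero inside each half of the window. Call these zeros $\xi,\xi'\in(u,v)$.

We finish with the classical separation argument for quadrature nodes. The polynomial

$$p(x)=(x-u)(x-v)\Big(\frac{\Pi(x)}{(x-\xi)(x-\xi')}\Big)^2$$

has degree $2m\le d$ and is nonnegative on $G$. It is negative at $\xi$ and $\xi'$, and vanishes at the other zeros of $\Pi$. Gauss quadrature at these zeros gives $\mu_zp<0$, contradicting (3). ∎

The two propositions combine to give the size of exact grids. The *Chebyshev grid* is $g_j=\sin^2(\pi j/(2N))$.

**Theorem 2** *The following conditions on $N$ govern $(d,s)$-exactness. The necessary conditions in the last row hold for every grid.*

| Grid | Sufficient | Necessary | Necessary and sufficient for $d=2$ |
|---|---|---|---|
| Equally spaced | $N\ge\Lambda+1$ | $N\ge\Lambda/(16\pi^2)$ | $N\ge s+1$ |
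| Chebyshev | $N\ge\frac\pi2\sqrt{\Lambda+1}$ | $N\ge\sqrt\Lambda/8$ | $N\ge\pi/(2\arctan s^{-1/2})$ |

**Proof:** Every grid has $\Delta\ge\pi/(2N)$, with equality for the Chebyshev grid. Every gap satisfies $v-u=\sin(\phi'-\phi)\sin(\phi'+\phi)\ge\sin^2(\phi'-\phi)$, with equality when $u=0$. So the equally spaced grid has $\sin^2\Delta=1/N$. Apply Propositions 3 and 4. ∎

Equal spacing thus squares the required number of points, up to a constant factor. The loss occurs near $0$ and $1$, where beta laws are narrowest.

## 5 Error between the grid points

Proposition 2 yields a function in $\mathcal H$ that is nonnegative on the grid. We now show that such a function has a small negative part on the whole cube, however large $n$ is. In this section, unmarked integrals are with respect to the uniform measure, and $f^-=\max(-f,0)$.

### 5.1 One variable

We use a smooth reproducing kernel, a standard tool in proofs of Marcinkiewicz–Zygmund inequalities.

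**Proposition 5** *There is an absolute constant $C_0$ with the following property. If $\eta=C_0(d\Delta)^2\le1$, there is a linear map $M$, from polynomials of degree at most $d$ to continuous functions on $[0,1]$, such that $M1=1$, $\int Mp=\int p$, and*

$$p\ge0\text{ on }G\quad\Longrightarrow\quad Mp\ge0\ \text{ and }\ p+\eta Mp\ge0\ \text{ on }[0,1].$$

**Proof:** All constants below are absolute, and we take $C_0\ge1$. For $f$ on $[0,1]$, put $\tilde f(\phi)=f(\sin^2\phi)$ for $\phi\in\mathbb R$. Let $J(t)=d(1+d|t|)^{-3}$. Then

$$\int_{\mathbb R}J=1,\qquad\int_{\mathbb R}|t|J=\frac1d,\qquad J*J\le16J,\qquad J(t+h)\le8J(t)\ \text{ for }|h|\le1/d.$$

The third fact holds because one argument in $J(h)J(t-h)$ has size at least $|t|/2$, and $J(t/2)\le8J(t)$. Define $B$ by $\widetilde{Bf}=J*\tilde f$.

The function $\tilde p$ is a trigonometric polynomial with frequencies at most $2d$. Fix a Schwartz function $F$ whose Fourier transform is $1$ on $[-2,2]$. Convolution with $dF(d\,\cdot)$ reproduces $\tilde p$, so

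$$|\tilde p|+d^{-2}|\tilde p''|\le C'\,J*|\tilde p|. \tag{9}$$

Suppose $p\ge0$ on $G$. Then $\tilde p\ge0$ on a set of reals with gaps at most $\Delta\le1/d$. Linear interpolation gives $\tilde p^-(\phi)\le\frac{\Delta^2}{8}\sup_{|h|\le\Delta}|\tilde p''(\phi+h)|$. Hence

$$p^-\le C_1(d\Delta)^2\,B|p|. \tag{10}$$

Next, let $w=|\sin2\phi|$, so that $\int f=\frac12\int_0^\pi\tilde fw\,d\phi$. Since $w$ is 2-Lipschitz, $J*w\le w+2/d$. By (9), $\sup|\tilde p|\le C''d\int_0^\pi|\tilde p|\,d\phi$. The set $\{\phi\in[0,\pi]:w<c/d\}$ has length at most $\pi c/d$, so for a small constant $c$ it carries at most half of $\int_0^\pi|\tilde p|\,d\phi$. Thus $\int_0^\pi|\tilde p|\,d\phi\le(2d/c)\int_0^\pi|\tilde p|w\,d\phi$, and

$$\int B|p|=\frac12\int_0^\pi|\tilde p|\,(J*w)\,d\phi\le C_2\int|p|. \tag{11}$$

If $C_0$ is large enough, applying $B$ to (10) gives $B(p^-)\le\frac14B|p|$, and integrating (10) gives $\int p^-\le\frac14\int|p|$. Since $|p|=p+2p^-$, we conclude that

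$$0\le B|p|\le2Bp,\qquad \int Bp\le2C_2\int p.$$

Define $Mp=\int p+(Bp-\int Bp)/(2C_2)$. This map is linear, fixes $1$ and preserves integrals. If $p\ge0$ on $G$, then $Mp\ge Bp/(2C_2)\ge0$, and (10) gives $p^-\le4C_1C_2(d\Delta)^2Mp$. It remains to take $C_0\ge4C_1C_2$. ∎

### 5.2 Many variables

Applying a one-variable inequality to each coordinate in turn would lose a factor exponential in $n$. We avoid this by polynomial extrapolation in an auxiliary parameter, a device that Becker *et al.* [1] use for dimension-free discretization inequalities. Here we need a one-sided inequality whose constant is close to one. Let

$$\zeta=4C_0\,(rd\Delta)^2.$$

**Proposition 6** *Let $U$ be a polynomial on $[0,1]^n$, of degree at most $d$ in each variable, whose monomials each involve at most $r$ variables. If $\zeta\le1$ and $U\ge0$ on $G^n$, then $\int|U|\le(1+\zeta)\int U$.*

**Proof:** For real $t$, define

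$$M_t=(1-t)\,\frac{I+\eta M}{1+\eta}+tM,\qquad U_t=M_t^{\otimes n}U.$$

Then $M_{-\eta}=I$, and $\int U_t=\int U$ for all $t$. Since $M_t1=1$, each $U_t(\mathbf x)$ is a polynomial in $t$ of degree at most $r$.

Let $t,x\in[0,1]$. By Proposition 5 and Farkas' lemma, the functional $p\mapsto M_tp(x)$ is an average over $G$. Therefore $U_t(\mathbf x)$ is an average of values of $U$ on $G^n$, and $U_t\ge0$ on the cube.

Interpolate in $t$ at the $r+1$ extremal points $t_i\in[0,1]$ of the Chebyshev polynomial $T_r(1-2t)$. This gives $U=U_{-\eta}=\sum_ic_iU_{t_i}$. The $c_i$ alternate in sign, so

$$\sum_i|c_i|=T_r(1+2\eta)\le\cosh(2r\sqrt\eta)=\cosh\sqrt\zeta\le1+\zeta.$$

Integrating $|U|\le\sum_i|c_i|U_{t_i}$ completes the proof. ∎

We can now bound the error in the norm of (2).

**Theorem 3** *Let $\psi$ be uniform in $\mathbf x_C$ given $\mathbf x_D$. If $G$ is $(d,s)$-exact and $\zeta\le1$, then (1) has an optimal solution, and every optimal solution $\widehat V$ satisfies*

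$$\|V^*-\widehat V\|_{1,\psi}\le\frac{2\,\psi L}{1-\kappa}\Big((3+2\zeta)\,\mathcal E+(1+\zeta/2)\,\rho\Big).$$

*In particular, when $\rho=0$, four times the bound (2) is attained with $O(\sqrt{ds}+rd)$ Chebyshev points, or $O(ds+r^2d^2)$ equally spaced points, per variable. The implied constants are absolute.*

**Proof:** Take $W$ and $V^+$ as in Theorem 1, and let $t=((1+\kappa)\mathcal E+\rho)/(1-\kappa)$. For feasible $V$, the function $U=V-W+tL\in\mathcal H$ is nonnegative on $\mathbf X_G$ by Proposition 2. Applying Proposition 6 for each $\mathbf x_D$ gives $\psi U\ge0$ and $2\psi(U^-)\le\zeta\,\psi U$. The first inequality shows that (1) is bounded.

Now let $V=\widehat V$. Then $\psi\widehat V\le\psi V^+$ and $V^*\le W+\mathcal EL$, so

$$\psi U\le\frac{4\mathcal E+\rho}{1-\kappa}\,\psi L,\qquad V^*-\widehat V\le\frac{2\mathcal E+\rho}{1-\kappa}\,L+U^-.$$

Integrate (5) against $\psi$ and use (4). The error is at most $\psi L/(1-\kappa)$ times $2\mathcal E+2(2\mathcal E+\rho)+\zeta(4\mathcal E+\rho)$, as claimed. The point counts follow from Theorem 2 and the requirement $\zeta\le1/2$. ∎

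For example, if $V^*\in\mathcal H$ and $\rho=0$, this fixed grid recovers $V^*$ exactly on the support of $\psi$.

The only change to the $\varepsilon$-HALP algorithm is the placement of the points. The factored LP construction [8] still applies, with size polynomial in that of the model times $k^{\omega+1}$. Here $\omega$ is the induced width of the cost network, and $k$ is the largest number of values of a variable after discretization. For continuous state variables, that number is now independent of the size of the system, the discount factor and the rewards.

## 6 Lower bounds

### 6.1 Coarse grids

Exactness is needed even for the program to have a solution. In particular, the bound on the weights that [7] describes as typical can fail below the threshold.

**Proposition 7** *(a) Suppose a finite set $S\subset[0,1]^n$ fails to match a product $\mu$ of beta laws. Take one action, zero reward, next-state law $\mu$ at every state, and $\mathcal H=\mathcal P_d$. For every $\psi$, the HALP restricted to $S$ is unbounded when $\gamma$ is close enough to $1$.*

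*(b) If $G$ is not $(d,s)$-exact, then for every $\gamma\in(0,1)$ there is a model of concentration at most $s$, with $r=3$ and uniform $\psi$, for which (1) is unbounded.*

**Proof:** (a) By (3), some $p\in\mathcal P_d$ is nonnegative on $S$ and has $\mu p=-b<0$. The function $V=p-\gamma b/(1-\gamma)$ satisfies $V-\gamma PV=p$. All its positive multiples are therefore feasible, and $\psi V<0$ once $\gamma b/(1-\gamma)>\psi p$.

(b) Choose a beta law $\mu_0$ and a polynomial $p_0$ that violate (3) on $G$. Let $x_0$ move according to $\mu_0$, and let $x_1,\dots,x_n$ move according to $\mathrm{Beta}(3s/4,s/4)$. Repeat (a) with $p=p_0(x_0)\big(\sum_{j=1}^n(2x_j-1)\big)^2$, using the monomials of $p$ and the constant as a basis. Now $b\ge|\mu_0p_0|\,n^2/4$, while $\psi p=(n/3)\int p_0$. Take $n$ large. ∎

### 6.2 Arbitrary sets of states

Giving up the product structure saves at most a constant factor per variable. The next two theorems concern a single cluster of $n$ variables that may all interact.

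**Theorem 4** *If $S\subset[0,1]^n$ matches every product of beta laws of concentration at most $s$, then*

$$|S|\ge\max\{\,d+1,\ \sqrt{ds}/122\,\}^{\,n}.$$

*Hence, for $\mathcal H=\mathcal P_d$, uniform $\psi$ and $s\ge2$, the smallest set of states that keeps the relaxed HALP bounded on all models of concentration at most $s$ has size $\big(\Theta(\sqrt{d(d+s)})\big)^n$.*

**Proof:** The beta expectation of a polynomial $p$ is a rational function of $(\alpha,\beta)$. If it vanishes for $\alpha+\beta\le s$, it vanishes for all parameters. Taking $\beta=1$ shows that $p$ is orthogonal to every power of $x$, so $p=0$. The product laws therefore span the dual of $\mathcal P_d$, and $|S|\ge(d+1)^n$.

For the other bound we may assume $s\ge2$. Let $m=\lfloor s\rfloor-1\ge s/3$ and $\mu_i=\mathrm{Beta}(i,m+1-i)$ for $i=1,\dots,m$. These laws have means $z_i=i/(m+1)$, and their average is uniform. Let $K\ge d/4$ be the largest odd integer at most $d/2+1$, and let $h=\sqrt{K/m}$.

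A $\mathrm{Beta}(\alpha,\beta)$ variable is sub-Gaussian with variance proxy $1/(4(\alpha+\beta+1))$ [12]. Hence $\mu_i[(y-z_i)^{2K}]\le2\,K!/(2m)^K\le h^{2K}$.

For each $x\in[0,1]$ and each $i$, we choose a polynomial $q_{x,i}$ of degree at most $d/2$ with $q_{x,i}(x)^2=1$, and we bound $\frac1m\sum_i\mu_i[q_{x,i}^2]$.

If $|z_i-x|>h$, take $q_{x,i}(y)=(y-z_i)/(x-z_i)$. Since $h\ge1/m$, these indices contribute at most

$$\frac{2}{4m^2}\Big(\frac1{h^2}+\frac{m+1}h\Big)\le\frac{3}{2mh}.$$

If $|z_i-x|\le h$, take $q_{x,i}(y)=T_K(t)/(Kt)$ with $t=(y-x)/(8h)$. Then

$$q_{x,i}^2\le\min\{1,(Kt)^{-2}\}+(2t)^{2K}/K^2.$$

The first term contributes at most its integral in $y$, which is $32h/K$. By Minkowski's inequality, the second has $\mu_i$-mean at most $4^{-K}/K^2$. These indices form a fraction at most $5h$ of all indices, so the second term contributes at most $5h/(4K)$. In total,

$$\frac1m\sum_i\mu_i[q_{x,i}^2]\le\frac{35}{\sqrt{Km}}\le\frac{122}{\sqrt{ds}}.$$

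A measure on $S$ that matches $\mu_{i_1}\otimes\dots\otimes\mu_{i_n}$ gives the point $\mathbf x\in S$ a mass of at most $\prod_j\mu_{i_j}[q_{x_j,i_j}^2]$. Summing over $S$ and averaging over $(i_1,\dots,i_n)$ yields $1\le|S|\,(122/\sqrt{ds})^n$.

The last statement follows from Proposition 7(a) and Theorems 1 and 2. ∎

For fixed $s$ and $d\to\infty$, the Chebyshev grid of Theorem 2 is asymptotically within a factor $\pi/\sqrt8<1.12$ per variable of this lower bound.

### 6.3 Arbitrary methods

For quadratic bases, the threshold does not depend on the use of linear programming.

**Theorem 5** *Let $\mathcal H$ be spanned by $1$ and the functions $x_j$ and $x_j^2$. Suppose that either $n=1$ and $S$ is a grid with $\cot^2\Delta<s$, or $S\subset[0,1]^n$ and $1\le|S|\le((s+1)/5)^{n/2}$. Then there are a discount factor, a one-action model of concentration $s$, and a smooth reward that vanishes on $S$, such that $V^*\in\mathcal H$ and $V^*\ge1$ everywhere.*

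A method that reads rewards only on $S$ cannot distinguish this problem from the one with zero reward, even if it knows the transitions. Both problems have $\mathcal E=0$. So no such method has error bounded by a multiple of $\mathcal E$.

**Proof:** For $\mathbf z\in(0,1)^n$, let $\mu_{\mathbf z}$ be the product of the beta laws with concentration $s$ and means $z_j$. We first find a convex $p\in\mathcal H$, nonnegative on $S$, and a $\mathbf z$ with $\mu_{\mathbf z}p=-b<0$.

In the first case, use (8). In the second, a ball of squared radius $n/(4(s+1))$ has volume at most $(\pi e/(2(s+1)))^{n/2}<1/|S|$. Hence some $\mathbf z$ lies outside all such closed balls centered in $S$. The total variance of $\mu_{\mathbf z}$ is at most $n/(4(s+1))$, so we may take $p=|\mathbf x-\mathbf z|^2-\mathrm{dist}(\mathbf z,S)^2$.

By convexity, $p$ attains its maximum $\bar p$ at a vertex of the cube. As $\mathbf z$ tends to that vertex, $\mu_{\mathbf z}p\to\bar p$. So $\mu_{\mathbf z}p$ takes every value in $[-b,\bar p)$.

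Let $U=1+\bar p-p\ge1$. For $\gamma$ close to $1$ and every $\mathbf x\in S$, the number $p(\mathbf x)-(1/\gamma-1)U(\mathbf x)$ lies in $[-b,\bar p)$. It thus equals $\mu_{\mathbf z(\mathbf x)}p$ for some $\mathbf z(\mathbf x)$. Extend $\mathbf z(\cdot)$ to a smooth map from the cube to its interior, and let $\mu_{\mathbf z(\mathbf x)}$ be the next-state law at $\mathbf x$. Then $\gamma PU=U$ on $S$. The reward $R=U-\gamma PU$ vanishes on $S$ and has $V^*=U$. ∎

## 7 Network administration example

In the continuous network administration problem [9; 10, Example 4], the beta concentration is at most $23$. With $d=2$, Theorem 2 shows that a $(2,23)$-exact grid needs 25 equally spaced points, or 9 Chebyshev points. A table over three continuous variables has 15,625 entries in the first case and 729 in the second.

These nine points give the guarantee of Theorem 1 for every network size, topology and discount factor. The counts are sharp for the class of models with $s=23$, although a particular model may need fewer points.

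## 8 Conclusions

With beta transitions and polynomial bases, the state grid of the HALP has a critical resolution, determined by the degree and the noise. On coarser grids the program can be unbounded. On exact grids it is the approximate linear program of a finite factored MDP, and with discrete actions it satisfies the bound of the complete HALP on the grid, up to a factor of three. For bounded scopes, a constant-factor refinement gives such a bound on the whole state space. Chebyshev spacing reaches this resolution with about the square root of the number of points that equal spacing needs.

Like those of [7], our bounds concern the value function rather than its greedy policy. Theorem 3 assumes uniform relevance weights, and we have not computed its constant $C_0$. Continuous actions still incur the loss $\rho$. For $d\ge3$, the exact constant in the threshold remains open.
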